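\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fs}{f^\star}
\newcommand{\xs}{x^\star}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\T}{^{\rm T}}

\title{BO-Muse revisited: A short proof of the regret bound\\ for human expert and AI teaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Gupta et al.\ on BO-Muse, which bounds the regret of a human-AI team by a generalized mean of its members' regret bounds. We sum over time for each member separately and then apply Jensen's inequality once. The proof covers any number of agents and every order of the mean. It also reaches the mis-specification rate $O(s^{-1/2})$, which the original theorem states but its proof excludes. The printed hypotheses need three repairs, and we show by example that the statement is false if any one of them is left out.
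\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) maximizes an expensive function by fitting a model to past experiments and using it to choose the next one. In BO-Muse \citep{Gup}, a human expert and an AI share their data, and each proposes one experiment per batch. The expert may explore too little, so the AI explores more than usual. The main theorem of that paper says that if these two tendencies balance, the team's average regret is at most a soft minimum of two GP-UCB regret bounds, one for each member's kernel.

The original proof combines the agents first and sums over time afterwards. It derives an inequality for generalized means of entrywise products from the H\"older and reverse H\"older inequalities, and uses it to bound each batch's regret by a generalized mean. It then merges the $S$ batches by an $S$-fold H\"older inequality, which changes the order of the mean, and rescales to restore the order.

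These steps disappear if one sums first. For each agent $i$, the usual GP-UCB argument gives
\[
 R_S/S-A_i\le \frac1S\sum_{s=1}^S b_{i,s},
\]
where $R_S$ is the team's regret, $A_i$ is the agent's usual bound, and $b_{i,s}$ is its shortfall in exploration. The balance condition says that $e^{\theta b_{i,s}}$ has mean at most $1$ over the agents. By convexity, so does $e^{\theta(R_S/S-A_i)}$. Solving for $R_S/S$ gives the theorem. This paper provides:
\begin{itemize}
\item A complete proof along these lines, with explicit constants. We also prove the two standard Gaussian process estimates that it uses, so no bandit result is assumed; and
\item Counterexamples that explain each repair to the printed hypotheses. The proof does not depend on them.
\end{itemize}

\section{Background}

\subsection{Human machine partnerships}

Experts can enter BO in several ways. For example, \citet{Ada} learn from the expert's preferences, whereas in BO-Muse the expert chooses experiments directly. The model below, the theorem, and the idea of balancing the agents' exploration terms at the optimum are due to \citet{Gup}. We know of no earlier proof of their theorem other than their own.

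\subsection{Bayesian Optimization}

Fix a regularizer $\sigma^2>0$. Given a kernel $K$ and observations $\mathbf y$ at $x_1,\dots,x_n$, the Gaussian process (GP) posterior has mean and variance
\[
 \mu(x)=\mathbf k(x)\T(\bK+\sigma^2I)^{-1}\mathbf y,\qquad
 \sigma^2(x)=K(x,x)-\mathbf k(x)\T(\bK+\sigma^2I)^{-1}\mathbf k(x),
\]
where $\bK=[K(x_t,x_u)]$ and $\mathbf k(x)=[K(x_t,x)]$. The maximum information gain $\Gamma_n(K)$ is the supremum of $\frac12\ln\det(I+\sigma^{-2}\bK)$ over lists of at most $n$ points.

GP-UCB \citep{Sri} queries a maximizer of $\mu(x)+\beta^{1/2}\sigma(x)$. For $\Sigma$-sub-Gaussian noise, an objective of norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $K$, and a regularizer near $1$, \citet{Cho} take
\[
 \beta^{1/2}=B+\Sigma\sqrt{2(\Gamma_n(K)+1+\ln(1/\delta))}.
\]
For a general regularizer, $\Sigma$ becomes $\Sigma/\sigma$ \citep{Dur,Whi}. If the objective is only within $\epsilon$ of such a function, the EC-GP-UCB algorithm of \citet{Bog} adds $\epsilon\sqrt t/\sigma$ to $\beta^{1/2}$ at time $t$.

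\section{The Human Optimization Model}
\label{sec:model}

We call the human agent $1$ and the AI agent $2$; \citet{Gup} mark them with a hat and a breve. Both maximize a function $\fs:\X\to\mathbb R$.

In batch $s$, agent $i$ uses a kernel $K_{i,s}$ with $K_{i,s}(x,x)\le\kappa$. Let $\bK_{i,s}$, $\mu_{i,s}$ and $\sigma_{i,s}$ be its Gram matrix, posterior mean and posterior standard deviation on the data from all \emph{earlier} batches. Its RKHS contains a function $f^\#_{i,s}$, of norm $\|f^\#_{i,s}\|$, with $\sup_x|f^\#_{i,s}(x)-\fs(x)|\le\epsilon_{i,s}$. The agent proposes a maximizer $x_{i,s}$ of
\begin{equation}\label{eq:acq}
 a_{i,s}(x)=\mu_{i,s}(x)+\big(\beta_{i,s}^{1/2}+\eta_{i,s}\big)\sigma_{i,s}(x),
 \qquad \eta_{i,s}=\epsilon_{i,s}\sqrt{t_s}/\sigma,
\end{equation}
where $t_s=2s$. The human's gap is $O(s^{-1/2})$, which we write as $\epsilon_{1,s}\sqrt{t_s}\le E$. The AI has no gap: $\epsilon_{2,s}=0$.

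\section{Framework}
\label{sec:frame}

Number the experiments $x_1,x_2,\dots$ in batch order. Experiment $t$ returns $y_t=\fs(x_t)+\nu_t$. The noise is conditionally $\Sigma$-sub-Gaussian, with $\Sigma>0$: that is, $\E[e^{\lambda\nu_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\Sigma^2/2}$ for all real $\lambda$, where the history $\mathcal F_{t-1}$ includes $x_t$. For $\delta\in(0,1)$, define the confidence radius
\begin{equation}\label{eq:chi}
 \chi_{i,s}^{1/2}=\frac{\Sigma}{\sigma}\sqrt{2\big(\ln(1/\delta)+1+\gamma_{i,s}\big)}+\|f^\#_{i,s}\|.
\end{equation}
As in the original proof, $\chi_{i,s}$ is taken to be non-decreasing in $s$.\footnote{Otherwise, read $\max_{s\le S}\chi_{i,s}$ for $\chi_{i,S}$ below. If $\gamma_{i,s}$ is non-decreasing and the norms are at most $B$, this maximum is at most $(1+\sigma B/\Sigma)^2\chi_{i,S}$, so only the constants change.}

For an agent with a fixed kernel $K$, $\gamma_{i,s}$ is the maximum information gain $\Gamma_{2s}(K)$. An agent may also update its kernel by any rule based on the past, within a countable family on which a probability distribution $\pi_i$ is fixed in advance. In that case $\gamma_{i,s}$ denotes any bound with
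\begin{align}
 \gamma_{i,s}&\ge\tfrac12\ln\det(I+\sigma^{-2}\bK_{i,s})+\ln\big(1/\pi_i(K_{i,s})\big),\label{eq:g1}\\
 \gamma_{i,s}&\ge\tfrac12\sum_{u\le s}\ln\big(1+\sigma^{-2}\sigma_{i,u}^2(x_{i,u})\big).\label{eq:g2}
\end{align}
Appendix~\ref{app:gain} checks that the fixed kernel is a special case.

\subsection{The BO-Muse Algorithm}

In each batch $s=1,\dots,S$, both proposals are evaluated and both agents see the results. The trade-off parameters satisfy
\[
 \zeta_{s\downarrow}\chi_{1,s}\le\beta_{1,s}\le\zeta_\uparrow\chi_{1,s},\qquad
 \beta_{2,s}=\zeta\chi_{2,s},
\]
where $0\le\zeta_{s\downarrow}\le1\le\zeta_\uparrow<\infty$ and $\zeta\ge1$. The regret of a batch is that of its best experiment:
\[
 r_s=\min_i\big(\fs(\xs)-\fs(x_{i,s})\big),\qquad R_S=\sum_{s=1}^S r_s,
\]
where $\xs$ maximizes $\fs$.

\subsection{Convergence and Regret Bounds}

The generalized mean of positive numbers is $M_\theta(z_1,\dots,z_p)=(\frac1p\sum_i z_i^\theta)^{1/\theta}$. For $\theta=-\infty,0,\infty$ it is the minimum, geometric mean and maximum. It is non-decreasing in $\theta$ and in each $z_i$. Put
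\[
 \sigma_{s\uparrow}=\max_i\sigma_{i,s}(\xs),\qquad
 \sigma_{s\downarrow}=\min_i\sigma_{i,s}(\xs),\qquad
 C=\frac{8\kappa}{\ln(1+\sigma^{-2}\kappa)}.
\]

\begin{theorem}[{\citealp[Theorem 1]{Gup}}]\label{th:main}
Fix $\delta\in(0,1)$, $\theta_\downarrow\in(0,\infty]$ and $S\ge1$. With probability at least $1-\delta$, the following holds. If for each $s\le S$ there is a $\theta_s\in[\theta_\downarrow,\infty]$ with
\begin{equation}\label{eq:balance}
 M_{\theta_s}\Big(\exp\big(\chi_{1,s}^{1/2}(1-\zeta_{s\downarrow}^{1/2})\sigma_{s\uparrow}\big),\
 \exp\big(\chi_{2,s}^{1/2}(1-\zeta^{1/2})\sigma_{s\downarrow}\big)\Big)\le1,
\end{equation}
then, with $C'=2C\big(\frac12(1+\zeta_\uparrow^{1/2})+E/\Sigma\big)^2$,
\begin{equation}\label{eq:main}
 \frac{R_S}{S}\le\ln M_{-\theta_\downarrow}\Bigg(
 \exp\sqrt{C'\frac{\chi_{1,S}\gamma_{1,S}}{S}+\frac{32E^2}{S}},\
 \exp\sqrt{C\Big(\frac{1+\zeta^{1/2}}2\Big)^2\frac{\chi_{2,S}\gamma_{2,S}}{S}}\Bigg).
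\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Condition \eqref{eq:balance} and conclusion \eqref{eq:main} are the original ones, with the constants written out. The setting differs from the printed one in three places, each of which has a counterexample in Appendix~\ref{app:limits}.
\begin{enumerate}
\item The noise term of \eqref{eq:chi} is printed as $\frac{\Sigma}{\sqrt\sigma}\sqrt{2\ln(1/\delta)+1+\gamma}$ and attributed to \citet{Cho}. We have restored their formula, scaled for the regularizer $\sigma^2$.
\item The printed setting allows $\zeta_\uparrow=\infty$, although the original proof in effect sets $\zeta_\uparrow=1$. We allow any finite value.
\item The printed setting lets kernels change but applies fixed-kernel estimates to them. Conditions \eqref{eq:g1} and \eqref{eq:g2} specify the information gain in this case.
\end{enumerate}
The simplification does not come from these repairs. Theorem~\ref{th:general} below holds for any radius, including the printed one, and for arbitrary kernel updates. It needs only the confidence and information gain inequalities on which the original proof also rests.

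\section{Conclusion}

The BO-Muse bound follows from the usual GP-UCB calculation and one use of Jensen's inequality. The proof also explains the form of the bound: $\ln M_{-\theta}(e^{A_1},e^{A_2})$ is the largest $r$ for which the shortfalls $r-A_1$ and $r-A_2$ satisfy the balance condition.

\appendix
\section{Appendix}

\subsection{Proofs of Regret Bounds}

Like \citet{Gup}, we work here with any number $p$ of agents, each as in Sections~\ref{sec:model} and~\ref{sec:frame}. In \eqref{eq:acq}, $t_s$ may be any number that is at least $s$ and at least the number of observations made before batch $s$. We assume $\epsilon_{i,s}\sqrt{t_s}\le E_i$, so that
\[
 \eta_{i,s}\le E_i/\sigma,\qquad \epsilon_{i,s}\le E_i/\sqrt s.
\]
The summand $1$ in \eqref{eq:chi} pays for a union bound over two agents. In general it is replaced by $\ell=\max(1,\ln p)$.

\subsection{Notes on Maximum Information Gain}
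\label{app:gain}

Let agent $i$ have a fixed kernel $K$, so that $\pi_i(K)=1$, and let $\gamma_{i,s}=\Gamma_{ps}(K)$. Then \eqref{eq:g1} holds by definition. For \eqref{eq:g2}, discard the other agents' observations, which can only increase the posterior variances. The numbers $1+\sigma^{-2}\sigma_{i,u}^2(x_{i,u})$ then become the successive Schur complements of $I+\sigma^{-2}[K(x_{i,u},x_{i,v})]_{u,v\le s}$. Their product is its determinant, which gives \eqref{eq:g2}; compare \citet[Lemma 5.3]{Sri}.

For an agent who switches among $N$ kernels, apply this argument to each kernel and take $\pi_i$ uniform. Then $\gamma_{i,s}=\ln N+\sum_K\Gamma_{ps}(K)$ is admissible. \citet{Ket} account for switching in the same way.

\subsection{The Regret Bound}
\label{app:regret}

The following confidence bound is standard, and we include its proof for completeness. It combines the method of mixtures \citep{Abb,Cho} with the mis-specification estimate of \citet{Bog}.

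\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $i$, $s$ and $x$,
\begin{equation}\label{eq:conf}
 |\fs(x)-\mu_{i,s}(x)|\le\big(\chi_{i,s}^{1/2}+\eta_{i,s}\big)\sigma_{i,s}(x)+\epsilon_{i,s}.
\end{equation}
\end{lemma}

\begin{proof}
Fix an agent $i$ and a kernel $K$ in its family. Let $\bK$ and $\boldsymbol\nu$ be the Gram matrix and noise vector of the first $n$ experiments, and put $Q=\boldsymbol\nu\T\bK(\bK+\sigma^2I)^{-1}\boldsymbol\nu$. Integrating over an auxiliary process $g\sim{\rm GP}(0,K/(\sigma\Sigma)^2)$ gives the Gaussian integral
\[
 Z_n:=\E_g\prod_{t\le n}e^{\nu_tg(x_t)-\Sigma^2g(x_t)^2/2}
 =\det(I+\sigma^{-2}\bK)^{-1/2}\,e^{Q/(2\Sigma^2)}.
\]
For fixed $g$, each factor has conditional mean at most $1$. By Tonelli's theorem, $Z_n$ is a non-negative supermartingale with $Z_0=1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\ell/(\delta\pi_i(K))$ is at most $\delta\pi_i(K)/p$. Take a union bound over $i$ and $K$ and use \eqref{eq:g1}. With probability at least $1-\delta$, the kernel and data of every agent $i$ in every batch $s$ satisfy
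\begin{equation}\label{eq:Q}
 Q\le2\Sigma^2\big(\ln(1/\delta)+\ell+\gamma_{i,s}\big).
\end{equation}

Now fix $i$ and $s$, drop these subscripts, and let $n$ be the number of observations available. On the RKHS of the current kernel $K$, put $\Phi f=(f(x_t))_{t\le n}$, $V=\Phi^*\Phi+\sigma^2I$ and $\phi=K(x,\cdot)$. Since $\Phi\Phi^*=\bK$, we have $V^{-1}\Phi^*=\Phi^*(\bK+\sigma^2I)^{-1}$. Hence
\[
 \mu(x)=\langle\phi,V^{-1}\Phi^*\mathbf y\rangle,\qquad
 \sigma^2(x)=\sigma^2\langle\phi,V^{-1}\phi\rangle,\qquad
 \Phi V^{-1}\Phi^*=\bK(\bK+\sigma^2I)^{-1}\preceq I.
\]
Write $\mathbf y=\Phi f^\#+\boldsymbol\nu+\mathbf d$, where $\|\mathbf d\|_2\le\epsilon\sqrt n$. Cauchy--Schwarz for the inner product $\langle\cdot,V^{-1}\cdot\rangle$, together with $V^{-1}\preceq\sigma^{-2}I$, gives
\begin{equation}\label{eq:cs}
 |\mu(x)-f^\#(x)|=\big|\langle\phi,V^{-1}(\Phi^*\boldsymbol\nu+\Phi^*\mathbf d-\sigma^2f^\#)\rangle\big|
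 \le\frac{\sigma(x)}{\sigma}\big(\sqrt Q+\epsilon\sqrt n+\sigma\|f^\#\|\big).
\end{equation}
The lemma follows from \eqref{eq:Q}, $n\le t_s$ and $|f^\#-\fs|\le\epsilon$.
\end{proof}

The rest is deterministic. Define the exploration shortfall of agent $i$ in batch $s$ by
\[
 b_{i,s}=\big(\chi_{i,s}^{1/2}-\beta_{i,s}^{1/2}\big)\sigma_{i,s}(\xs).
\]

\begin{theorem}\label{th:general}
Let $\theta\in[0,\infty]$ and let $\chi_{i,s}\ge0$ be any numbers that are non-decreasing in $s$. Suppose that for all $i$ and all $s\le S$ we have \eqref{eq:g2}, \eqref{eq:conf}, $\beta_{i,s}\le\zeta_i\chi_{i,s}$, and
\begin{equation}\label{eq:bal}
 M_\theta(e^{b_{1,s}},\dots,e^{b_{p,s}})\le1.
\end{equation}
Then $R_S/S\le\ln M_{-\theta}(e^{A_1},\dots,e^{A_p})$, where
\[
 A_i=L_i\sqrt{\frac{C\gamma_{i,S}}S}+\frac{4E_i}{\sqrt S},\qquad
 L_i=\frac{1+\zeta_i^{1/2}}2\,\chi_{i,S}^{1/2}+\frac{E_i}\sigma.
\]
\end{theorem}

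\begin{proof}
\emph{One batch.} Use \eqref{eq:conf} at $\xs$, then the choice of $x_{i,s}$, then \eqref{eq:conf} at $x_{i,s}$:
\[
 \fs(\xs)-b_{i,s}\le a_{i,s}(\xs)+\epsilon_{i,s}\le a_{i,s}(x_{i,s})+\epsilon_{i,s}
 \le\fs(x_{i,s})+2L_i\sigma_{i,s}(x_{i,s})+2\epsilon_{i,s}.
\]
So $r_s\le2L_i\sigma_{i,s}(x_{i,s})+2E_i/\sqrt s+b_{i,s}$ for every agent $i$.

\emph{Sum over batches.} Concavity gives $v\le\frac C8\ln(1+\sigma^{-2}v)$ for $v\in[0,\kappa]$. By \eqref{eq:g2}, therefore, $\sum_s\sigma_{i,s}^2(x_{i,s})\le C\gamma_{i,S}/4$. Cauchy--Schwarz and $\sum_{s\le S}s^{-1/2}\le2\sqrt S$ now give
\begin{equation}\label{eq:agent}
 \frac{R_S}S-A_i\le\frac1S\sum_s b_{i,s}\qquad\text{for every }i.
\end{equation}

\emph{Average over agents.} For $0<\theta<\infty$, apply \eqref{eq:agent}, Jensen's inequality and \eqref{eq:bal} in turn:
\[
 e^{\theta R_S/S}\cdot\frac1p\sum_ie^{-\theta A_i}
 \le\frac1p\sum_i\exp\Big(\frac1S\sum_s\theta b_{i,s}\Big)
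 \le\frac1S\sum_s\frac1p\sum_ie^{\theta b_{i,s}}\le1.
\]
Taking logarithms gives the claim. If $\theta=\infty$, then every $b_{i,s}\le0$, and \eqref{eq:agent} gives $R_S/S\le\min_iA_i$. If $\theta=0$, then $\sum_ib_{i,s}\le0$, and we average \eqref{eq:agent} over $i$.
\end{proof}

The first two steps are the argument of \citet[Lemmas 5.2 and 5.4]{Sri}, with the term at $\xs$ retained as in \citet{Gup}. The last step replaces all the H\"older-type estimates of the original proof.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Work on the event of Lemma~\ref{lem:conf}. Since $\zeta_{s\downarrow}\le1\le\zeta$, the two exponents in \eqref{eq:balance} are at least $b_{1,s}$ and $b_{2,s}$. By monotonicity of the mean, \eqref{eq:bal} holds with $\theta=\theta_\downarrow$. Apply Theorem~\ref{th:general} with $(\zeta_1,E_1)=(\zeta_\uparrow,E)$ and $(\zeta_2,E_2)=(\zeta,0)$. Then $A_2$ is the second square root in \eqref{eq:main}. Also $A_1$ is at most the first, because $1/\sigma\le\chi_{1,S}^{1/2}/\Sigma$ and $(u+v)^2\le2u^2+2v^2$.
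\end{proof}

The same deduction, with one entry per agent in \eqref{eq:balance}, gives the version for several humans and AIs in the appendix of \citet{Gup}. The leading constant $C$ in $A_i$ is the same as theirs. The agents may have different values of $\sigma$ and $\kappa$, since everything up to \eqref{eq:agent} treats one agent at a time.

\subsection{Discussion of Limitations}
\label{app:limits}

We show that none of the three repairs can be left out. In each example $\Sigma=1$, all gaps are zero, $\zeta_{s\downarrow}=1$, and $\beta_{i,s}=4\chi_{i,s}$ unless stated otherwise. Thus \eqref{eq:balance} holds for every $\theta_s$. We use the fact that a bounded kernel of fixed rank has $\Gamma_n=O(\ln n)$.

\paragraph{The printed radius.}
Let $\X=\{0,1\}$ and $\fs(x)=x$. Give both agents the kernel $xx'$, and take $\sigma=1/10$, independent standard normal noise and $\delta=1/S$. Then $\gamma_{i,S}=\frac12\ln(1+200S)$, and the printed radius is $\chi_{i,S}^{1/2}=(5+o(1))\sqrt{\ln S}$.

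The acquisition value at $0$ is always $0$, so both agents first choose $1$. Until $1$ is chosen again, its acquisition value is
\[
 \frac{y_1+y_2}{2.01}+\frac{0.2\,\chi_{i,s}^{1/2}}{\sqrt{2.01}}.
\]
This stays negative through batch $S$ if $y_1+y_2<-0.2\sqrt{2.01\chi_{i,S}}$. Since $y_1+y_2\sim N(2,2)$, that event has probability $S^{-2.01/4+o(1)}$, which exceeds $\delta$ for large $S$. On it $R_S/S=1-1/S$, while the claimed bound is $O(\ln S/\sqrt S)$. So the printed statement fails for any constants independent of $\delta$ and $S$, such as those in the original appendix.

\paragraph{Unbounded human exploration.}
Fix $\delta$ and let $\sigma=1$. Let $\X=\mathbb Z$, with $\fs(0)=0$ and $\fs=-1$ elsewhere, and take zero noise. Give the human the kernel $\fs(x)\fs(x')$ and the AI the kernel $\fs(x)\fs(x')+\mathbf 1[x=x'\ne0]$. Both acquisition functions vanish at $0$.

At an unvisited $x\ne0$ we have $\sigma_{2,s}(x)\ge1$, and \eqref{eq:cs} gives $\mu_{2,s}(x)\ge-1-\sigma_{2,s}(x)$. As $\beta_{2,s}^{1/2}>2$, it follows that $a_{2,s}(x)>0$, so the AI never chooses $0$. Neither does the human if each $\beta_{1,s}$ is large enough. Hence $R_S/S=1$. For $\theta_\downarrow=\infty$, however, the claimed bound is at most the human's term, which is $O(\ln S/\sqrt S)$.

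\paragraph{Free kernel updates.}
Keep $\delta$, $\sigma$, $\X$ and $\fs$ from the last example, and let the noise be independent random signs. The agent who chooses experiment $t$ uses the kernel $\fs(x)\fs(x')+h_t(x)h_t(x')$. Here $h_t(x_u)=y_u+1=\nu_u$ for experiments $u$ in earlier batches, $h_t(\pm t)=\pm2$, and $h_t=0$ elsewhere. We show by induction that $x_t\in\{t,-t\}$, which also makes $h_t$ well defined.

The data are exact values of $\fs+h_t$, a function of norm $\sqrt2$. Applying \eqref{eq:cs} to it with no noise gives $\mu(t)\ge1-\sqrt2\,\sigma(t)$. So the acquisition value is at least $1$ at $t$, and it is $0$ at $0$. At $x\ne0$ the feature vector is $(-1,h_t(x))$, so the acquisition value is a strictly convex function of $h_t(x)\in[-2,2]$. Every maximizer therefore lies in $\{t,-t\}$, and $R_S/S=1$.

Each of these kernels has rank $2$, has diagonal at most $5$, and gives $\fs$ norm $1$. Their maximum information gains are uniformly $O(\ln S)$. After $n$ observations, the least eigenvalue of $V$ is $1+n-|\sum_{u\le n}\nu_u|$, which is $(1+o(1))n$ almost surely. The posterior variances are then $O(1/n)$, so the sum in \eqref{eq:g2} is also $O(\ln S)$. Without the term $\ln(1/\pi_i)$ in \eqref{eq:g1}, the claimed bound would thus tend to $0$ almost surely.

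\end{document}
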